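\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\1}{\mathbf 1}
\newcommand{\deta}{\det\nolimits_\alpha}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the existence criteria\\ for $\alpha$-determinantal processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of Maunoury's characterization of the locally trace class kernels, self-adjoint or not, that define a non-trivial $\alpha$-determinantal process, for any real $\alpha\neq0$. The proof rests on power series in one variable and on one monotone coupling.
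\end{abstract}

\noindent{\bf Keywords:} $\alpha$-determinantal process, permanental process, Fredholm determinant, Janossy density, thinning.

\medskip
\noindent{\bf AMS 2020 subject classifications:} 60G55, 47B10.

\section{Introduction}

The existence problem for $\alpha$-determinantal processes was first solved in particular cases. For $\alpha=-1$ and self-adjoint kernels, the answer is due to Macchi \cite{Mac} and Soshnikov \cite{So}, with another proof by Hough, Krishnapur, Peres and Vir\'ag \cite{HKPV}. Vere-Jones \cite{VJ88,VJ97} treated finite spaces; for later work in that setting, see Eisenbaum and Maunoury \cite{EM} and Poinas \cite{Po}. Shirai and Takahashi \cite{ST} found sufficient conditions on general spaces.

Maunoury \cite[Theorems 1, 4, 5]{M} then characterized existence for all $\alpha\ne0$ and all locally trace class kernels. We give a shorter proof of this characterization. We keep the classical description by Janossy densities \cite{Mac,ST}, and the use of independent superpositions from \cite{ST}. From \cite{M} we keep the ideas of thinning the process and of evaluating the kernel at repeated points. No result of \cite{M} is assumed.

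Most of the work in \cite{M} concerns $\alpha<0$, and it is reduced as follows.
\begin{itemize}
\item To pass from $\alpha$-determinants to determinants, \cite{M} uses a multivariate Fredholm expansion and a lemma on block matrices, whose hard direction is referred to an induction of Vere-Jones. We only look at the top coefficient of a polynomial in one variable. The integrality of $-1/\alpha$ is read from the binomial series.
\item To reach repeated points, \cite{M} uses Lusin's theorem and a covering argument, and then modifies the kernel. We take the support of one measure (Lemma~\ref{support}).
\item The non-invertible case is obtained in \cite{M} by an additional tightness argument. Here the coupling that extends a process to the whole space also covers this case (Lemma~\ref{glue}).
\end{itemize}
The case $\alpha>0$ uses the same local criterion (Proposition~\ref{local}) and the same coupling. Its only specific step is a short induction which ensures that the Janossy densities have total mass one. This point is treated as automatic in \cite{M}, but it needs a proof (Remark~\ref{mass}).

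Section~\ref{prelim} fixes the notation and Section~\ref{main} states the theorems. Section~\ref{expansion} contains what is common to both signs of $\alpha$. The proofs for $\alpha>0$ and $\alpha<0$ are completed in Sections~\ref{positive} and~\ref{negative}.

\section{Preliminaries}\label{prelim}

Throughout, $\lambda$ is a Radon measure on a locally compact Polish space $E$, $\alpha$ is a non-zero real number, and $\N=\{1,2,\dots\}$. We fix a locally trace class integral operator $K$ on the complex space $L^2(E,\lambda)$. Thus, for each compact $\Lambda\subset E$, the operator $K_\Lambda=\1_\Lambda K\1_\Lambda$ on $L^2(\Lambda,\lambda)$ is trace class. We put
\[
D_\Lambda(t)=\Det(I+\alpha tK_\Lambda),\qquad J_\beta^\Lambda=K_\Lambda(I+\beta K_\Lambda)^{-1},
\]
the latter when the inverse exists. We use the standard properties of the Fredholm determinant \cite[Chapters 3 and 5]{Si}. In particular, it is multiplicative, $\Det(I+T)\neq0$ iff $I+T$ is invertible, $\Det(I+zT)$ is entire in $z$, and $T\mapsto\Det(I+T)$ is Lipschitz on bounded sets for the trace norm $\|\cdot\|_1$.

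An operator and its kernel are denoted by the same letter. By the singular value decomposition, a trace class operator $T$ on $L^2(\Lambda,\lambda)$ has a kernel
\begin{equation}\label{kernel}
T(x,y)=\langle u(x),v(y)\rangle_{\ell^2},\qquad u,v\in L^2(\Lambda,\lambda;\ell^2).
\end{equation}
As in \cite{M}, kernels on compact sets are always taken in this form. Then $\|T\|_1\le\|u\|\,\|v\|$, and the integral of $T(x_1,x_2)\cdots T(x_k,x_1)$ is $\tr T^k$. The diagonal is determined a.e., since $\int_BT(x,x)\,\lambda(dx)=\tr(\1_BT)$ for Borel sets $B$.

For $\mathbf x=(x_1,\dots,x_n)$, let $T[\mathbf x]$ be the matrix $(T(x_i,x_j))_{i,j\le n}$, and let
\[
\deta T[\mathbf x]=\sum_{\sigma\in\Sigma_n}\alpha^{n-\nu(\sigma)}\prod_{i=1}^nT(x_i,x_{\sigma(i)}),
\]
where $\nu(\sigma)$ counts the cycles of the permutation $\sigma$. We call $T$ \emph{$\alpha$-positive} if $\deta T[\mathbf x]\ge0$ for all $n\in\N$ and $\lambda^{\otimes n}$-a.e.\ $\mathbf x\in\Lambda^n$. For $\alpha=-1$ this is a condition on ordinary determinants.

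An \emph{$(\alpha,K)$-process}, or $\alpha$-determinantal process with kernel $K$, is a point process whose correlation functions with respect to $\lambda$ are $\deta K[\mathbf x]$. It lives on $E$ unless a subset is specified. Multiple points are allowed, and products over the points of a configuration count multiplicities.

Finally, a finite point process on $\Lambda$ has \emph{Janossy densities} $j_n$ if it has the law of $\delta_{x_1}+\dots+\delta_{x_n}$ under the probability measure $\sum_{n\ge0}\frac1{n!}j_n\lambda^{\otimes n}$ on $\bigsqcup_{n\ge0}\Lambda^n$, the $j_n$ being symmetric.

\section{Main results}\label{main}

\begin{theorem}[{\cite[Theorem 1 and Remark 11]{M}}]\label{thpos}
Let $\alpha>0$. An $(\alpha,K)$-process exists iff, for every compact $\Lambda\subset E$,
\begin{itemize}
\item[(a)] $\Det(I+\alpha K_\Lambda)\ge1$;
\item[(b)] $J_\alpha^\Lambda$ is $\alpha$-positive.
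\end{itemize}
The equivalence remains true if (a) is weakened to $\Det(I+\alpha K_\Lambda)>0$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 4 and 5]{M}}]\label{thneg}
Let $\alpha<0$, and assume that $K(x,x)$ is not a.e.\ zero. An $(\alpha,K)$-process exists iff
\begin{itemize}
\item[(i)] $-1/\alpha\in\N$;
\item[(ii)] $J_\beta^\Lambda$ exists and is $(-1)$-positive, for every compact $\Lambda$ and every $\beta\in(\alpha,0)$.
\end{itemize}
If $I+\alpha K_\Lambda$ is invertible for every compact $\Lambda$, then (ii) can be replaced by
\begin{itemize}
\item[(ii$'$)] $J_\alpha^\Lambda$ is $(-1)$-positive for every compact $\Lambda$.
\end{itemize}
\end{theorem}

The assumption on the intensity $K(x,x)$ only rules out the almost surely empty process, which is also excluded in \cite{M}.

\begin{remark}
Contrary to the comments after Theorems 4 and 5 in \cite{M}, condition (i) cannot be omitted. Let $E$ be one point of mass one, $\alpha=-2$ and $K=1/4$. Then (ii) and (ii$'$) hold, but the second correlation function would be $-1/16$.
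\end{remark}

\section{Fredholm expansion and construction of processes}\label{expansion}

We first recall two known formulas \cite{VJ88,ST}, with their proofs. Let $T$ be trace class on $L^2(\Lambda,\lambda)$. For small $z$, and with the principal branch,
\begin{equation}\label{series}
\Det(I-\alpha zT)^{-1/\alpha}
=\exp\Big(\sum_{k\ge1}\alpha^{k-1}\tr(T^k)\frac{z^k}k\Big)
=\sum_{n\ge0}\frac{z^n}{n!}\int_{\Lambda^n}\deta T[\mathbf x]\,d\lambda^{\otimes n}.
\end{equation}
The first equality is the series for $\log\Det$, and the second is the exponential formula for the cycles of permutations. If $-1/\alpha\in\N$, the left side is entire, so it equals the last series for all $z$.

Next, $\xi$ is an $(\alpha,K)$-process iff
\begin{equation}\label{pgf}
\Big(\E\prod_{x\in\xi|_\Lambda}(1-g(x))\Big)^{-\alpha}=\Det(I+\alpha gK_\Lambda)
\end{equation}
for all compact $\Lambda$ and all measurable $g:\Lambda\to[0,1)$. Indeed, $\varphi(t)=\E\prod(1-tg(x))$ is positive on $[0,1]$ and analytic for $|t-1|<1$. For an $(\alpha,K)$-process, expanding the product and using \eqref{series} gives $\varphi(t)^{-\alpha}=\Det(I+\alpha tgK_\Lambda)$ for small $t>0$, hence for $t=1$. Conversely, $(-1)^n\varphi^{(n)}(0+)$ is the integral of $g^{\otimes n}$ against the $n$th factorial moment measure, by monotone convergence. Under \eqref{pgf} it equals $\int g^{\otimes n}\deta K[\mathbf x]\,d\lambda^{\otimes n}$, and by polarization these integrals determine a symmetric measure.

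Formula \eqref{pgf} gives the Laplace functional, so it determines the law of $\xi$. It has three further consequences.
\begin{itemize}
\item Keeping each point of an $(\alpha,K)$-process independently with probability $p$ (the $p$-\emph{thinning}) replaces $g$ by $pg$, and so gives an $(\alpha,pK)$-process.
\item The sum of $m$ independent $(-1,K)$-processes is a $(-1/m,mK)$-process.
\item If $\xi$ is an $(\alpha,K)$-process on $\Lambda$, then
\begin{equation}\label{count}
D_\Lambda(t)=\big(\E(1-t)^{\xi(\Lambda)}\big)^{-\alpha}>0\qquad(0\le t<1).
\end{equation}
For $\alpha>0$ this gives $D_\Lambda\ge1$ on $[0,1)$, and on $[0,1]$ by continuity.
\end{itemize}

We shall use Pringsheim's theorem \cite[Theorem IV.6]{FS}: a power series with non-negative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $z=R$. (An argument of this kind gives the spectral bound in \cite[Theorem 3]{M}.)

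\begin{proposition}\label{local}
Let $\Lambda$ be compact, and assume that $D_\Lambda$ has no zero in $[0,1]$. An $(\alpha,K)$-process exists on $\Lambda$ iff $J_\alpha^\Lambda$ is $\alpha$-positive.
\end{proposition}

\begin{proof}
Write $J=J_\alpha^\Lambda$ and $c=D_\Lambda(1)$. For measurable $h:\Lambda\to(0,1]$, let
\[
S_h(z)=\sum_{n\ge0}\frac{z^n}{n!}\int_{\Lambda^n}h^{\otimes n}\,\deta J[\mathbf x]\,d\lambda^{\otimes n}.
\]
Since $I+\alpha(1-zh)K_\Lambda=(I-\alpha zhJ)(I+\alpha K_\Lambda)$, formula \eqref{series} gives, for small $z$,
\begin{equation}\label{factor}
\Det(I+\alpha(1-zh)K_\Lambda)=c\,S_h(z)^{-\alpha}.
\end{equation}

Suppose that the process $\xi$ exists. Then $c>0$, by \eqref{count} and because $c\ne0$. For small $z>0$, \eqref{pgf} and \eqref{factor} give
\[
\E\Big[z^{\xi(\Lambda)}\prod_{x\in\xi}h(x)\Big]=c^{-1/\alpha}S_h(z).
\]
Comparing coefficients and polarizing in $h$, we see that the functions $c^{-1/\alpha}\deta J[\mathbf x]$ are the Janossy densities of $\xi$. They are therefore a.e.\ non-negative.

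Suppose now that $J$ is $\alpha$-positive. The series $S_1$ has non-negative coefficients. Near $0$ it equals $(D_\Lambda(1-z)/c)^{-1/\alpha}$, which continues analytically along $[0,1]$. By Pringsheim's theorem, its radius of convergence exceeds $1$. The coefficients of $S_h$ lie between $0$ and those of $S_1$. So $S_h$ is analytic and at least $1$ on $[0,1]$, and \eqref{factor} extends to $z=1$. For $h=1$ this says that $c=S_1(1)^\alpha$.

The functions $\deta J[\mathbf x]/S_1(1)$ are non-negative and normalized, so they are the Janossy densities of a process $\xi$ on $\Lambda$. It satisfies
\[
\Big(\E\prod_{x\in\xi}h(x)\Big)^{-\alpha}=\Big(\frac{S_h(1)}{S_1(1)}\Big)^{-\alpha}=\Det(I+\alpha(1-h)K_\Lambda),
\]
which is \eqref{pgf}.
\end{proof}

\begin{lemma}\label{glue}
Let $(p_k)$ be a non-decreasing sequence in $(0,1]$ with limit $1$. If an $(\alpha,p_kK)$-process exists on every compact set, for every $k$, then an $(\alpha,K)$-process exists on $E$.
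\end{lemma}

\begin{proof}
Take compact sets $\Lambda_k\uparrow E$, and let $\xi_k$ be an $(\alpha,p_kK)$-process on $\Lambda_k$. The $(p_k/p_{k+1})$-thinning of $\xi_{k+1}|_{\Lambda_k}$ has the law of $\xi_k$. Hence sampling $\xi_k$, and then restricting and thinning repeatedly, gives laws for $(\xi_1,\dots,\xi_k)$ that are consistent in $k$. By Kolmogorov's extension theorem we may assume that $\xi_1\le\xi_2\le\cdots$ almost surely.

Let $\xi$ be the increasing limit. By monotone convergence, its factorial moment measures have densities $\lim_kp_k^n\1_{\Lambda_k^n}(\mathbf x)\deta K[\mathbf x]=\deta K[\mathbf x]$. In particular $\E\,\xi(\Lambda)=\tr K_\Lambda<\infty$ for compact $\Lambda$, so $\xi$ is almost surely locally finite.
\end{proof}

\section{$\alpha$-permanental processes ($\alpha>0$)}\label{positive}

\begin{proof}[Proof of Theorem~\ref{thpos}]
If the process exists, then $D_\Lambda\ge1$ on $[0,1]$ by \eqref{count}. This gives (a), and Proposition~\ref{local} gives (b).

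Conversely, assume that $D_A(1)>0$ and that $J_\alpha^A$ is $\alpha$-positive, for every compact $A$. Fix a compact $\Lambda$. By Proposition~\ref{local} and Lemma~\ref{glue} with $p_k=1$, it suffices to show that $D_\Lambda$ has no zero in $[0,1]$. We reach $\Lambda$ from a finite set by small steps.

Write $K_\Lambda$ in the form \eqref{kernel}. For compact $A\subset\Lambda$ we have $D_A(t)=\Det(I+\alpha t\1_AK_\Lambda)$. Moreover $\|\1_BK_\Lambda\|_1\le\|\1_Bu\|\,\|v\|\to0$ as $\lambda(B)\to0$. So there is $\delta>0$ such that, for compact $A\subset A'\subset\Lambda$,
\begin{equation}\label{step}
\lambda(A'\setminus A)<\delta\quad\Longrightarrow\quad|D_{A'}-D_A|<1\ \text{ on }[0,1].
\end{equation}
Each $x\in\Lambda$ has a compact neighbourhood $B_x$ in $\Lambda$ with $\lambda(B_x\setminus\{x\})<\delta$. Choose $B_{x_1},\dots,B_{x_N}$ covering $\Lambda$, and put
\[
A_0=\{x_1,\dots,x_N\},\qquad A_i=A_{i-1}\cup B_{x_i}.
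\]
Then $\lambda(A_i\setminus A_{i-1})<\delta$ and $A_N=\Lambda$.

On $A_0$ the operator is a matrix. Expanding $\det\big((1-t)I+t(I+\alpha K_{A_0})\big)$ by linearity in each row gives
\[
D_{A_0}(t)=\sum_{F\subset A_0}t^{|F|}(1-t)^{|A_0\setminus F|}D_F(1)>0\qquad(0\le t\le1),
\]
where $D_\emptyset=1$. If $D_{A_{i-1}}$ has no zero in $[0,1]$, the process exists on $A_{i-1}$ by Proposition~\ref{local}. Then $D_{A_{i-1}}\ge1$ on $[0,1]$ by \eqref{count}, so $D_{A_i}$ has no zero there by \eqref{step}. The result follows by induction.
\end{proof}

\begin{remark}\label{mass}
The hypotheses on proper subsets of $\Lambda$ have to be used. Let $\Lambda$ consist of two points of mass one, $\alpha=1$ and $K=-3I$. Then $\Det(I+K_\Lambda)=4$ and $J_1^\Lambda=\frac32I$, so (a) and (b) hold for $\Lambda$. But the series $S_1(z)=(1-\frac32z)^{-2}$ diverges at $z=1$, so the candidate Janossy densities have infinite mass.
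\end{remark}

\section{$\alpha$-determinantal processes ($\alpha<0$)}\label{negative}

The next lemma takes the place of \cite[Lemma 14]{M}.

\begin{lemma}\label{support}
Let $T$ be an $\alpha$-positive trace class operator on $L^2(\Lambda,\lambda)$. For every $d\in\N$ and a.e.\ $\mathbf x\in\Lambda^d$, the Taylor coefficients at $0$ of $\det(I-\alpha zT[\mathbf x])^{-1/\alpha}$ are non-negative.
\end{lemma}

\begin{proof}
With $u,v$ as in \eqref{kernel}, let $\mu$ be the image of $\lambda|_\Lambda$ under $w=(u,v):\Lambda\to\ell^2\times\ell^2$, and let $W$ be the support of $\mu$. By separability, $\Lambda'=w^{-1}(W)$ has full measure in $\Lambda$. For each $n$, the continuous function
\[
\big((a_1,b_1),\dots,(a_n,b_n)\big)\mapsto\deta(\langle a_i,b_j\rangle)_{i,j\le n}
\]
is non-negative $\mu^{\otimes n}$-a.e., hence everywhere on the support $W^n$ of $\mu^{\otimes n}$. So $\deta T[\mathbf y]\ge0$ for every tuple $\mathbf y$ of points of $\Lambda'$, repetitions included. For $\mathbf x\in(\Lambda')^d$, the matrix $T[\mathbf x]$ is thus an $\alpha$-positive kernel on $\{1,\dots,d\}$ with counting measure. Apply \eqref{series} to this kernel.
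\end{proof}

\begin{proof}[Proof of Theorem~\ref{thneg}]
Put $m=-1/\alpha>0$. We treat (ii) and (ii$'$) together: $\beta$ ranges over $(\alpha,0)$ in the first case, and $\beta=\alpha$ in the second. Put $p=\beta/\alpha\in(0,1]$.

\smallskip\noindent\emph{Necessity of (i).}
Assume that the process exists. Correlation functions are non-negative, so every $K_\Lambda$ is $\alpha$-positive, and $K(x,x)>0$ on a subset of positive measure of some compact $\Lambda$. By Lemma~\ref{support} with $d=1$, there is $\kappa>0$ such that $(1+\kappa z)^m$ has non-negative Taylor coefficients. This forces $m\in\N$, since otherwise $\binom m{\lfloor m\rfloor+2}<0$.

\smallskip\noindent\emph{Necessity of (ii) and (ii$'$).}
The function $\Det(I+\beta tK_\Lambda)=D_\Lambda(pt)$ has no zero in $[0,1]$. This follows from \eqref{count} when $pt<1$, and from the invertibility assumption when $pt=1$. Proposition~\ref{local}, applied to the $p$-thinning of the process, shows that $pJ_\beta^\Lambda$, and so $J_\beta^\Lambda$, is $\alpha$-positive.

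Fix $d$. By Lemma~\ref{support}, for a.e.\ $\mathbf x\in\Lambda^d$ the polynomial
\[
q(z)=\det\Big(I+\frac zmJ_\beta^\Lambda[\mathbf x]\Big)
\]
satisfies $q(z)^m\ge1$ for $z\ge0$. On $[0,\infty)$, the function $q/|q|$ is therefore continuous with values in the $m$th roots of unity. It equals $1$ at $0$, so $q>0$ on $[0,\infty)$. Hence
\[
\det J_\beta^\Lambda[\mathbf x]=\lim_{z\to+\infty}(m/z)^d\,q(z)\ge0.
\]

\smallskip\noindent\emph{Sufficiency.}
Fix a compact $\Lambda$. By assumption $L=-\beta J_\beta^\Lambda$ is $(-1)$-positive, so $\Det(I+zL)\ge1$ for all $z\ge0$, by \eqref{series} with parameter $-1$. Consequently
\[
\Det(I+\beta tK_\Lambda)=\Det(I+(1-t)L)\,\Det(I+\beta K_\Lambda)\ne0\qquad(0\le t\le1).
\]
Apply Proposition~\ref{local} to the pair $(-1,-\beta K)$, whose operator $J$ is $L$. It gives a $(-1,-\beta K)$-process on $\Lambda$. The sum of $m$ independent copies is an $(\alpha,pK)$-process on $\Lambda$, because $-m\beta=p$. Lemma~\ref{glue} concludes the proof, with $p_k=k/(k+1)$ under (ii) and $p_k=1$ under (ii$'$).
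\end{proof}

\end{document}
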